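\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Backtracking on the Smoothing Parameter for Convex Nonsmooth Composite
Multiobjective Optimization:\\ The Rate $o(1/k)$ and a Pareto Optimal Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiobjective problems in which each objective is a smoothable convex
function plus a closed convex function. Huang's smoothing accelerated proximal
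gradient method has the merit-function rate $O((\log k)/k)$ for its best
schedule, provided that the iterates stay in a compact level set and the
backtracking estimates stay away from zero. Its convergence to a weak Pareto
point needs further summability hypotheses. We propose a restarted method that
also backtracks on the smoothing parameter and requires no problem constants.
After $k$ proximal subproblems, rejected trials included, it satisfies a
worst-case bound of the optimal order $1/k$. Whenever its iterates have a bounded
subsequence, the rate is $o(1/k)$ and the whole sequence converges to a point that
is Pareto optimal, not only weakly so. For polyhedral objectives that are bounded
below, the rate is linear. We also prove that, for Huang's method with its best
schedule, the logarithm cannot be removed from the worst-case bound and the
iterates can diverge.
\end{abstract}

\section{Introduction}

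Our subject is the problem
\begin{equation}\label{eq:mop}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i .
\end{equation}
The convex functions $f_i$ may be nonsmooth. They have smooth approximations
$\tilde f_i(\cdot,\mu)$ with error $O(\mu)$ and curvature $O(1/\mu)$. The closed
convex functions $g_i$ are kept in proximal subproblems. A typical instance is
robust sparse fitting of several data sets, with
$F_i(x)=\|A_ix-b_i\|_1+\|x\|_1$. Progress is measured by the merit function
$u_0$ of \cite{TFY24}, which vanishes exactly at weak Pareto points.

For smooth $f_i$, Tanabe, Fukuda and Yamashita \cite{TFY23} obtained
$u_0(x_k)=O(1/k^2)$ by acceleration. After the scalar results \cite{JR,BFN},
convergence of accelerated iterates to a weak Pareto point was proved by Yin
\cite{Yin} and, in the composite case, by Huang \cite{H26}, who also gives
$o(1/k^2)$ rates. These results need Lipschitz gradients.

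For one nonsmooth objective, a fixed $\mu$ reaches a prescribed accuracy
$\epsilon$ in $O(1/\epsilon)$ steps \cite{N05,BT12}. A decreasing $\mu$ gives
$O(1/k)$ for smoothings of Nesterov or Moreau type \cite{TD,BB}. For general
smoothings, Wu and Bian \cite{WB} proved convergence of the iterates with the rate
$o(\log^a k/k)$, $1/2<a\le1$; a multiobjective version is stated in \cite{H23}.
Homotopy and restart schemes exploit growth of a scalar objective to obtain faster
rates for its values \cite{Xu,RG,ACN,WG}.

The closest work is Huang's method SAPGM-Backtracking \cite{H25}. It sets
\begin{equation}\label{eq:old}
\mu_k=\frac{\mu_0}{(k+1)^\sigma},\quad \ell_k=\frac{L_k}{\mu_k},\quad
t_{k+1}=\frac{1+\sqrt{1+4t_k^2\ell_{k+1}/\ell_k}}2,\quad
y_k=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),
\end{equation}
with $t_0=1$ and $x_{-1}=x_0$. It then takes a min--max proximal gradient step from
$y_k$ with parameters $\mu_{k+1}$ and $\ell_{k+1}$. Here $L_{k+1}$ is the first of
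$L_k/\eta,L_k,\eta L_k,\dots$ that passes a majorization test, and $t_{k+1},y_k$
are recomputed for each trial. Suppose that the iterates lie in a compact level
set and that $0<L_{\min}\le L_k\le L_{\max}$. Then \cite[Theorem 5.3]{H25} gives
the rates $O(k^{-\sigma})$, $O((\log k)/k)$ and $O(k^{\sigma-2})$ for
$0<\sigma<1$, $\sigma=1$ and $1<\sigma<2$. Convergence to a weak Pareto point
\cite[Theorem 5.4]{H25} is conditional on two summability properties of the
generated sequence.

With $\sigma=1$, the smoothing error can move the iterate by a fixed distance each
time $k$ doubles. Our method prevents this drift. It repeatedly sweeps from
coarse to fine smoothing parameters, and it discards moves that are too short to
be distinguished from the drift. One extra run in each sweep tries to improve a
single objective. Throughout, $k$ counts all subproblems that the method solves.
We prove the following.
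\begin{enumerate}
\item Under a condition weaker than compactness of a level set,
$u_0(x_k)\le C/k$, with explicit dependence on the data and no hypothesis on the
backtracking estimates (Theorem~\ref{thm:rate}). This order is optimal
(Proposition~\ref{prop:lower}).
\item If $\{x_k\}$ has a bounded subsequence, then $u_0(x_k)=o(1/k)$ and $x_k$
converges to a Pareto optimal point (Theorem~\ref{thm:main}). This is the main
result. Its hypothesis is necessary for convergence.
\item The same method converges linearly for polyhedral objectives that are
bounded below, and it adapts to H\"olderian growth (Theorem~\ref{thm:growth}).
\item For \eqref{eq:old} with $\sigma=1$, the worst-case order $(\log k)/k$ is
exact, and the iterates can diverge under the hypotheses of its rate theorem
(Theorem~\ref{thm:old}).
\end{enumerate}
To our knowledge, the second result is the first $o(1/k)$ rate for
\eqref{eq:mop}, and the first convergence to a Pareto optimal point for an
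accelerated smoothing method in this setting. For $m=1$, the third result does
not improve on the restart literature above. Unlike \eqref{eq:old}, our method
evaluates the unsmoothed vector $F$, once per run.

Several ingredients are borrowed. The inner iteration is a strongly convex FISTA
with nonmonotone backtracking \cite{SGB,CC}, applied to a reference-point
scalarization \cite{Mi}. Comparing an error with a displacement follows the
relative-error proximal methods \cite{SS}. Increasing regularization with
decreasing budgets appears in \cite{LOZ}, and our threshold update resembles
AdaGrad \cite{DHS}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:sub} treats the merit
function and the subproblem, and Section~\ref{sec:alg} states the method.
The convergence analysis is in Section~\ref{sec:conv}, and the worst-case examples
are in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}

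We write $\preceq$ and $\prec$ for the componentwise orders on $\R^m$. We put
$\one=(1,\dots,1)^T$, $[a]_+=\max\{a,0\}$ and $\dom F=\bigcap_i\dom g_i$.

\begin{definition}
A point $x\in\dom F$ is \emph{weakly Pareto optimal} if no $z$ satisfies
$F(z)\prec F(x)$. The set of these points is $X^*$. The point $x$ is \emph{Pareto
optimal} if $F(z)\preceq F(x)$ implies $F(z)=F(x)$.
\end{definition}

\begin{definition}\label{def:sm}
A \emph{$(\kappa,\bar L)$-smoothing} of $f$ is a family of convex differentiable
functions $\tilde f(\cdot,\mu)$, $\mu>0$, such that
$|\tilde f(\cdot,\mu)-f|\le\kappa\mu$ and $\nabla\tilde f(\cdot,\mu)$ is
$(\bar L/\mu)$-Lipschitz.
\end{definition}

In \cite{H25}, $\tilde f$ must also be $\kappa$-Lipschitz in $\mu$. Our upper
bounds do not use this property, and all examples in Section~\ref{sec:ex} have it.
We need two classical results.

\begin{lemma}[Dickson \cite{Di}]\label{lem:dickson}
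Every set $P$ of vectors in $\R^m$ with nonnegative integer entries has a finite
subset $P_0$ such that each $a\in P$ satisfies $a'\preceq a$ for some $a'\in P_0$.
\end{lemma}

\begin{lemma}[Hoffman \cite{Ho}]\label{lem:hoffman}
For every matrix $B$ there is $H>0$ such that
$\dist(w,\{z:Bz\preceq d\})\le H\max_i[(Bw-d)_i]_+$ for all $w$ and all $d$ for
which this set is nonempty.
\end{lemma}

\section{Merit Function and Smoothed Proximal Subproblem}\label{sec:sub}

The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
Each $f_i:\R^n\to\R$ is convex and has a $(\kappa,\bar L)$-smoothing $\tilde f_i$.
Each $g_i$ is proper, closed and convex. The set $X^*$ is nonempty.
\end{assumption}

For $x\in\dom F$, define
\[
\Phi_x(z)=\max_i[F_i(z)-F_i(x)],\qquad
u_0(x)=\sup_z\min_i[F_i(x)-F_i(z)]=-\inf\Phi_x .
\]
Then $u_0(x)\ge0$, with equality exactly on $X^*$. Taking infima over $z$ in
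$\Phi_x(z)\le\Phi_x(w)+\Phi_w(z)$ gives
\begin{equation}\label{eq:tri}
u_0(w)\le u_0(x)+\Phi_x(w)\qquad(x,w\in\dom F).
\end{equation}
With $x\in X^*$, this shows that $u_0$ is finite on $\dom F$.

For $m=1$, any minimizer attains the supremum defining $u_0(x)$. For $m>1$, the
best comparison point depends on $x$. It may be far from the limit of the
iterates, or may not exist. The next lemma shows that a nearby point always
realizes a fixed fraction of the supremum. This is what makes a little-o rate
possible.

\begin{lemma}[Localization]\label{lem:loc}
For each $\bar z\in\dom F$ there are $M,\tau_0>0$ with the following property.
Let $x\in\dom F$ and $e\ge0$ satisfy $\Phi_x(\bar z)\le e$, and put
$\tau=\min\{u_0(x),\tau_0\}$. Then some $z$ satisfies
\[
\|z-\bar z\|\le M\tau,\qquad \Phi_x(z)\le e-\tfrac34\tau .
\]
\end{lemma}

\begin{proof}
Put $G=F-F(\bar z)$. For $z\in\dom F$ and $t>0$, let $a(z,t)$ be the integer
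vector with entries $\lceil 8[G_i(z)/t+1]_+\rceil$. By Lemma~\ref{lem:dickson},
there is a finite list of pairs $(z',t')$ such that every $a(z,t)$ is
$\succeq a(z',t')$ for some pair in the list. Over this list, let
$\tau_0=\min t'$ and $M=1+\max\|z'-\bar z\|/t'$.

If $\tau=0$, take $z=\bar z$. Otherwise put $t=\frac67\tau<u_0(x)$ and
$\beta=G(x)+e\one\succeq0$. Some $\hat z$ has $\Phi_x(\hat z)\le-t$, and hence
$G(\hat z)+t\one\preceq\beta$. Since $\beta\succeq0$, a pair from the list satisfies
\[
8\bigl(G_i(z')/t'+1\bigr)\le a_i(z',t')\le a_i(\hat z,t)\le 8\beta_i/t+1
\qquad\text{for all }i.
\]
Set $z=\bar z+(t/t')(z'-\bar z)$, so that $\|z-\bar z\|\le M\tau$. As $t\le t'$,
convexity gives $G_i(z)\le(t/t')G_i(z')\le\beta_i-\frac78t$. This says that
$F_i(z)-F_i(x)\le e-\frac34\tau$.
\end{proof}

We now define the subproblem. Fix a center $x\in\dom F$, numbers $\mu,q>0$, and a
scalarization
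\begin{equation}\label{eq:scal}
\Phi(z)=\max_i[\alpha_iF_i(z)-\beta_i],\qquad 0<\alpha_i\le1,\quad\beta_i\in\R .
\end{equation}
Let $\tilde\Phi$ be obtained from $\Phi$ by replacing each $f_i$ with
$\tilde f_i(\cdot,\mu)$. Let $\tilde\Phi^{\rm lin}(\cdot\,;y)$ be obtained by using
the linearization of $\tilde f_i(\cdot,\mu)$ at $y$ instead. For $z,w\in\dom F$,
\begin{equation}\label{eq:err}
|\tilde\Phi(z)-\Phi(z)|\le\kappa\mu,\qquad \Phi(z)-\Phi(w)\le[\Phi_w(z)]_+ .
\end{equation}
Put $\Psi=\tilde\Phi+\frac q2\|\cdot-x\|^2$ and
\[
p_\ell(y)=\argmin_z\Bigl\{\tilde\Phi^{\rm lin}(z;y)+\frac q2\|z-x\|^2
+\frac\ell2\|z-y\|^2\Bigr\}.
\]
The objective is proper, closed and strongly convex, so $p_\ell(y)$ is a
well-defined point of $\dom F$. After the two quadratics are merged, this is a
min--max subproblem of the form used in \cite{TFY23,H25}. As in \cite{H25}, the
majorization test for $w=p_\ell(y)$ is
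\begin{equation}\label{eq:test}
\tilde f_i(w,\mu)\le\tilde f_i(y,\mu)+\langle\nabla\tilde f_i(y,\mu),w-y\rangle
+\frac\ell2\|w-y\|^2\qquad(1\le i\le m).
\end{equation}
By the descent lemma, it holds whenever $\ell\ge\bar L/\mu$.

\begin{proposition}\label{prop:step}
If $w=p_\ell(y)$ satisfies \eqref{eq:test}, then for all $\zeta$,
\[
\Psi(w)+\frac{\ell+q}2\|\zeta-w\|^2\le\Psi(\zeta)+\frac\ell2\|\zeta-y\|^2 .
\]
\end{proposition}

\begin{proof}
The subproblem objective is $(\ell+q)$-strongly convex and is minimized at $w$.
Its value at $w$ is at least $\Psi(w)$, by \eqref{eq:test} and $\alpha_i\le1$.
Its value at $\zeta$ is at most the right-hand side, by convexity of the
$\tilde f_i(\cdot,\mu)$.
\end{proof}

\section{Smoothing Accelerated Method with Backtracking on the Smoothing Parameter}
\label{sec:alg}

Fix arbitrary parameters $\mu_0,L_0,\rho_0>0$, $\eta>1$ and $\varepsilon\ge0$.
We first describe one run at a fixed smoothing level, with a real budget $N\ge1$.

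\begin{algorithm}[ht]
\caption{$\mathrm{Run}(\Phi,x,\mu,N)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Set $\lambda=\mu N^2/L_0$, $q=1/\lambda$, $w_0=v_0=x$, $A_0=0$, $L=L_0$, $t=0$.
\WHILE{$A_t<\lambda$}
\STATE Set $\ell=L/\mu$. Let $a>0$ solve $\ell a^2=(A_t+a)(1+qA_t)$, and set $\tau=a/(A_t+a)$.
\STATE Compute $y=(1-\tau)w_t+\tau v_t$ and $w=p_\ell(y)$.
\IF{\eqref{eq:test} holds}
\STATE $w_{t+1}=w$, \ $A_{t+1}=A_t+a$, \ $\pi_{t+1}=(\tau\ell+q)/(\ell+q)$.
\STATE $v_{t+1}=w_t+(w_{t+1}-w_t)/\pi_{t+1}$, \ $L\leftarrow L/\eta$, \ $t\leftarrow t+1$.
\ELSE
\STATE $L\leftarrow\eta L$.
\ENDIF
\ENDWHILE
\RETURN $w_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Well-definedness and estimates for one run]\label{thm:run}
Let $Q=\max\{1,\eta\bar L/L_0\}$ and $\chi=4\sqrt Q+\log_\eta Q$.
Algorithm~\ref{alg:run} stops after at most $\chi N$ subproblems. Its output
$w\in\dom F$ satisfies, for all $z\in\dom F$,
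\begin{align}
\Phi(w)+\frac{\|w-x\|^2}{2\lambda}
&\le\Phi(z)+\frac{\|z-x\|^2}{\lambda}+2\kappa\mu,\label{eq:val}\\
\|w-z\|^2+\frac16\|w-x\|^2
&\le\|x-z\|^2+2\lambda[\Phi_w(z)]_++4\kappa\lambda\mu .\label{eq:dist}
\end{align}
\end{theorem}

\begin{proof}
\emph{Cost.} The test can fail only if $L<\bar L$, so $L\le QL_0$ at all times.
At a successful step $\ell a^2\ge A_{t+1}$, whence
$\sqrt{A_{t+1}}-\sqrt{A_t}\ge a/(2\sqrt{A_{t+1}})\ge1/(2\sqrt\ell)$. At the first
successful step $A_1=1/\ell$. Thus $\sqrt{A_t}\ge\frac{t+1}2\sqrt{\mu/(QL_0)}$ for
$t\ge1$, and the final index $\nu$ is at most $2N\sqrt Q$. If $J$ trials fail, the
last trial uses $L=L_0\eta^{J-\nu+1}\le QL_0$. Hence
$\nu+J\le2\nu+\log_\eta Q\le\chi N$.

\emph{Energy.} Define
\[
E_t(z)=2A_t(\Psi(w_t)-\Psi(z))+(1+qA_t)\|v_t-z\|^2 .
\]
Apply Proposition~\ref{prop:step} with $\zeta=(1-\tau)w_t+\tau z$. By strong
convexity,
$\Psi(\zeta)\le(1-\tau)\Psi(w_t)+\tau\Psi(z)-\frac q2\tau(1-\tau)\|w_t-z\|^2$.
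Put $\hat v=w_t+(w_{t+1}-w_t)/\tau$. Then $\zeta-w_{t+1}=\tau(z-\hat v)$ and
$\zeta-y=\tau(z-v_t)$. Multiplying by $2A_{t+1}$ and using $a\tau\ell=1+qA_t$, we get
\[
2A_{t+1}(\Psi(w_{t+1})-\Psi(z))+a\tau(\ell+q)\|\hat v-z\|^2
+aq(1-\tau)\|w_t-z\|^2\le E_t(z).
\]
The weights of the two squares sum to $1+qA_{t+1}$, and the corresponding weighted
mean of $\hat v$ and $w_t$ is $v_{t+1}$. Therefore $E_{t+1}(z)\le E_t(z)$.
Now $E_\nu(z)\le E_0(z)=\|x-z\|^2$, $A_\nu\ge\lambda$ and \eqref{eq:err} give
\eqref{eq:val}.

\emph{Distance.} Let $1\le t\le\nu$. From $E_\nu(w_t)\le E_t(w_t)$ and
$A_t\le A_\nu$,
\[
2A_t(\Psi(w_\nu)-\Psi(w_t))\le(1+qA_t)\|v_t-w_t\|^2 .
\]
Add this to $E_t(z)\le\|x-z\|^2$, insert the definition of $\Psi$, and divide by
$1+qA_t$. The result is
\[
\|v_t-z\|^2-\|v_t-w_t\|^2\le\|x-z\|^2+\theta_t\Gamma,
\]
where $\theta_t=qA_t/(1+qA_t)$ and
$\Gamma=2\lambda(\tilde\Phi(z)-\tilde\Phi(w_\nu))-\|w_\nu-x\|^2$.
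Since $w_t=(1-\pi_t)w_{t-1}+\pi_tv_t$ with $0<\pi_t\le1$, we have
\[
\|w_t-z\|^2=(1-\pi_t)\bigl(\|w_{t-1}-z\|^2-\|w_{t-1}-w_t\|^2\bigr)
+\pi_t\bigl(\|v_t-z\|^2-\|v_t-w_t\|^2\bigr).
\]
So $h_t=\|w_t-z\|^2-\|x-z\|^2$ obeys $h_t\le(1-\pi_t)h_{t-1}+\pi_t\theta_t\Gamma$.
As $\pi_1=1$, it follows that $h_\nu\le\theta\Gamma$, where $\theta$ is a convex
combination of $\theta_1,\dots,\theta_\nu$. In this combination the indices up to
$t$ have total weight $\prod_{i=t+1}^\nu(1-\pi_i)\le A_t/A_\nu$, because
$\pi_i\ge1-A_{i-1}/A_i$. Thus the indices with $A_t\ge\lambda/2$ have weight at
least $1/2$, and for them $\theta_t\ge1/3$. Hence $1/6\le\theta\le1$, and
\eqref{eq:err} yields \eqref{eq:dist}.
\end{proof}

The outer method consists of sweeps $s=0,1,\dots$, and sweep $s$ has levels
$j=0,\dots,2^s$. Their parameters are
\[
\mu_{s,0}=\frac{\mu_02^{-s}}{s+1},\quad N_{s,0}=2^s;\qquad
\mu_{s,j}=\mu_02^{-s-j},\quad
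N_{s,j}=\max\Bigl\{\frac{2^s}{j^2},\sqrt{\frac{2^s}j}\Bigr\}\quad(j\ge1).
\]
We also set
\[
r_{s,j}=\frac{\mu_{s,j}N_{s,j}}{\mu_0},\qquad
\varepsilon_s=\frac{\varepsilon\,2^{-s-1}}{(s+1)^{2/3}} .
\]
Level $0$ tries to lower the objective with index $i\equiv s\pmod m$. It uses the
function $\Pi_{x,s}$ obtained from $\Phi_x$ by replacing the $i$th term of the
maximum with
\[
2^{-s}(s+1)^{1/3}\Bigl(F_i(z)-F_i(x)+\frac{\mu_0}{s+1}\Bigr).
\]
Both $\Phi_x$ and $\Pi_{x,s}$ have the form \eqref{eq:scal}.

\begin{algorithm}[ht]
\caption{Backtracking on the smoothing parameter}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $x=x^0=x_0\in\dom F$ and $\rho=\rho_0$. To \emph{accept} $w$ means to set
$\rho\leftarrow(\rho^2+\|w-x\|^2)^{1/2}$ and then $x\leftarrow w$.
\FOR{$s=0,1,2,\dots$}
\STATE Compute $w=\mathrm{Run}(\Pi_{x,s},x,\mu_{s,0},N_{s,0})$. Accept $w$ if $\Phi_x(w)\le\varepsilon_s$.
\FOR{$j=1,\dots,2^s$}
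\STATE Compute $w=\mathrm{Run}(\Phi_x,x,\mu_{s,j},N_{s,j})$.
\STATE Accept $w$ if $\Phi_x(w)\le0$ and, in addition, $\|w-x\|\ge\rho\,r_{s,j}$ or $j=2^s$.
\ENDFOR
\STATE Set $x^{s+1}=x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterate $x_k$ is the latest of the points $x^s$ that is available after $k$
subproblems in total. We write $x_{s,j}$ for the current point at the start of
level $j$ of sweep $s$.

We have $1\le N_{s,j}\le2^s$ and
$\sum_jN_{s,j}\le(1+\pi^2/6+2)2^s\le5\cdot2^s$. By Theorem~\ref{thm:run}, sweeps
$0,\dots,s$ use fewer than $10\chi2^s$ subproblems. So if exactly $s$ sweeps are
complete after $k\ge1$ subproblems, then
\begin{equation}\label{eq:count}
x_k=x^s\quad\text{and}\quad 2^{-s}\le10\chi/k .
\end{equation}
Moreover, $s\ge1$ once $k\ge5\chi$.

\section{Convergence Analysis}\label{sec:conv}

We first control the distances and the progress of one sweep, which gives the
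worst-case rate. We then prove convergence of the iterates and use it to sharpen
the rate. Put
\[
\delta_{s,j}=\frac{L_0\mu_{s,j}}{\mu_0^2},\qquad
b^2=\frac{(4\kappa\mu_0+\varepsilon)\mu_0}{L_0}.
\]
With the indices $(s,j)$ suppressed, each run has $\lambda=r^2/\delta$ and
$2\kappa\mu\le b^2\delta/2$. Also $r_{s,0}=1/(s+1)$ and $r_{s,1}=1/2$. For $j\ge1$
we have $2^{-j}j^{-2}\le r_{s,j}\le1/2$, and $r_{s,j}\le8r_{s,j+1}$ if $j<2^s$.

\subsection{Worst-case rate of the merit function}

In sweep $s$ an objective can increase only at level $0$, and by at most
$\varepsilon_s$. Hence every current point lies in
\[
\mathcal L=\{x:F(x)\preceq F(x_0)+\varepsilon\one\},
\]
and the current values of $F$ converge to some $F^\infty\in[-\infty,\infty)^m$.
Define
\[
\mathcal T=\{z:F(z)\preceq F^\infty\}.
\]
By lower semicontinuity, every cluster point of the current points is in
$\mathcal T$. Since $\sum_{t>s}\varepsilon_t\le\varepsilon_s$, every
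$z\in\mathcal T$ satisfies
\begin{equation}\label{eq:slack}
\Phi_{x^s}(z)\le2\varepsilon_s,\qquad
\Phi_x(z)\le\varepsilon_s\ \text{ if $x$ is current after level $0$ of sweep $s$}.
\end{equation}

\begin{lemma}\label{lem:fejer}
Let $z\in\mathcal T$. Then $\bar\rho=\max\{b,\sup\rho\}$ is finite, and the current
points converge to a point of $\mathcal T$. With an absolute constant $C$, every
current point $x$ satisfies
\begin{equation}\label{eq:bound}
\|x-z\|^2+\bar\rho^2\le
C\bigl[\|x_0-z\|^2+\rho_0^2+b^2\log(2+b/\rho_0)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Consider an accepted run of sweep $s$, from $x$ to $w$. Since
$\lambda=\mu_0rN/L_0$ and $N\le2^s$,
\[
2\lambda\varepsilon_s=\frac{\mu_0\varepsilon}{L_0}\cdot r\cdot
\frac{2^{-s}N}{(s+1)^{2/3}}
\le\frac{\mu_0\varepsilon}{L_0}\Bigl(r^2+\frac{2^{-s}N}{(s+1)^{4/3}}\Bigr).
\]
Thus \eqref{eq:dist} and \eqref{eq:slack} give
\begin{equation}\label{eq:qf}
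\|w-z\|^2+\frac16\|w-x\|^2\le\|x-z\|^2
+b^2\Bigl(r^2+\frac{2^{-s}N}{(s+1)^{4/3}}\Bigr).
\end{equation}
Over all runs, the fractions on the right sum to at most
$5\sum_s(s+1)^{-4/3}\le20$. The terms $r^2$ of the levels $j=0$ and $j=2^s$ sum
to at most $\sum_s((s+1)^{-2}+4^{-s-1})\le3$. Any other accepted run changes
$\rho$ to $\rho_+$ with
\[
r^2\le\min\{1,\|w-x\|^2/\rho^2\}\le2\log(1+\|w-x\|^2/\rho^2)=4\log(\rho_+/\rho).
\]
Summing \eqref{eq:qf}, we find that at all times
\[
\|x-z\|^2+\tfrac16(\rho^2-\rho_0^2)\le\|x_0-z\|^2+b^2\bigl(23+4\log(\rho/\rho_0)\bigr).
\]
The inequalities $\log(\rho/\rho_0)\le\log(2+b/\rho_0)+\rho/b$ and
$4b\rho\le\rho^2/12+48b^2$ now give \eqref{eq:bound}.

In particular, the error terms in \eqref{eq:qf} are summable over the accepted
runs. So the distance from the current point to $z$ converges, for every
$z\in\mathcal T$. The current points are bounded and hence have a cluster point
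$\bar x\in\mathcal T$. Taking $z=\bar x$ proves convergence.
\end{proof}

The next lemma shows that a sweep secures the accuracy of each of its levels,
even when the run at that level is discarded.

\begin{lemma}\label{lem:sweep}
Suppose that $\mathcal T\ne\emptyset$. Let $1\le j\le2^s$ and $x=x_{s,j}$. If the
output $w$ of this level is not accepted, then $\|w-x\|\le\bar\rho\,r_{s,j}$.
In all cases, for every $z\in\dom F$,
\begin{equation}\label{eq:key}
u_0(x^{s+1})\le u_0(x)+\Phi_x(z)
+\delta_{s,j}\Bigl(\frac{\|z-x\|^2}{r_{s,j}^2}+65\bar\rho^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $s$. If $w$ is not accepted, then $\|w-x\|<\rho r_j$ or
$\Phi_x(w)>0$. In the second case, \eqref{eq:val} with $z=x$ gives
$\|w-x\|\le br_j$. This proves the first claim.

Let $J\ge j$ be the first level that is accepted or equals $2^s$. Let $w^i$ be
the output of level $i$. Levels $j,\dots,J$ all start from $x$. By \eqref{eq:val},
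\[
\Phi_x(w^j)\le\Phi_x(z)+\delta_j\bigl(\|z-x\|^2/r_j^2+\bar\rho^2/2\bigr).
\]
For $j\le i<J$, we have $\|w^i-x\|\le\bar\rho r_i\le8\bar\rho r_{i+1}$. Using $w^i$
as the comparison point in \eqref{eq:val} gives
\[
\Phi_x(w^{i+1})\le\Phi_x(w^i)+(64+\tfrac12)\bar\rho^2\delta_{i+1}.
\]
Since $\sum_{i>j}\delta_i\le\delta_j$, the number $u_0(x)+\Phi_x(w^J)$ is at most
the right-hand side of \eqref{eq:key}.

The current point $x'$ after level $J$ satisfies $\Phi_x(x')\le\Phi_x(w^J)$.
Indeed, either $x'=w^J$, or $J=2^s$, $x'=x$ and $\Phi_x(w^J)>0$. The remaining
levels increase no objective. Hence \eqref{eq:tri} gives
$u_0(x^{s+1})\le u_0(x')\le u_0(x)+\Phi_x(w^J)$.
\end{proof}

\begin{assumption}\label{ass:R}
There is $R<\infty$ such that, for each $x\in\mathcal L$, some $z$ satisfies
$F(z)\preceq F(x)$ and $\|z-x_0\|\le R$.
\end{assumption}

This is a variant of the usual hypothesis in \cite{TFY23}. For $m=1$ it holds with
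$R=\dist(x_0,X^*)$. It also holds if some level set $\{F\preceq c\}$ is nonempty
and compact, as is assumed in \cite{H25}. Indeed, all level sets of
$\max_i(F_i-c_i)$ are then bounded \cite[Corollary 8.7.1]{Ro}, and so is
$\mathcal L$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass:main} and~\ref{ass:R}, the iterates of
Algorithm~\ref{alg:main} are bounded. With an absolute constant $C$, for all
$k\ge5\chi$,
\[
u_0(x_k)\le\frac{C\chi L_0}{\mu_0\,k}
\bigl[R^2+\rho_0^2+b^2\log(2+b/\rho_0)\bigr].
\]
\end{theorem}

\begin{proof}
Let $B$ be the closed ball of radius $R$ about $x_0$. Choose $z_s\in B$ with
$F(z_s)\preceq F(x^s)$. A cluster point $\bar z$ of $\{z_s\}$ lies in
$\mathcal T\cap B$, so Lemma~\ref{lem:fejer} applies to $\bar z$.

Let $x=x_{s,1}$. Any point with $\Phi_x\le0$ lies in $\mathcal L$, so
Assumption~\ref{ass:R} gives $\inf_B\Phi_x=-u_0(x)$. Use \eqref{eq:key} with $j=1$
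and $z\in B$, and take the infimum of $\Phi_x(z)$. This yields
\[
u_0(x^{s+1})\le\frac{L_0}{\mu_0}2^{-s-1}
\bigl[4(2R+\|x-\bar z\|)^2+65\bar\rho^2\bigr].
\]
The claim follows from \eqref{eq:bound} and \eqref{eq:count}.
\end{proof}

The theorem holds for all parameter values. If $\eta=2$, $L_0=\bar L$,
$\rho_0=R$, $\mu_0=R\sqrt{\bar L/\kappa}$ and $\varepsilon\le\kappa\mu_0$, the
bound is an absolute constant times $\sqrt{\kappa\bar L}\,R/k$.

\subsection{Full-sequence convergence and the little-o rate}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. Suppose that the sequence $\{x_k\}$ of
Algorithm~\ref{alg:main} has a bounded subsequence, as it does under
Assumption~\ref{ass:R}. Then:
\begin{enumerate}
\item[(i)] $x_k$ converges to a point $\bar x\in X^*$ with
$F(\bar x)\preceq F(x_0)+\varepsilon\one$;
\item[(ii)] $u_0(x_k)=o(1/k)$;
\item[(iii)] if $\varepsilon>0$, then $\bar x$ is Pareto optimal and
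$F(x_k)\to F(\bar x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A cluster point lies in $\mathcal T$. By Lemma~\ref{lem:fejer}, the current
points converge to some $\bar x\in\mathcal T\subset\mathcal L$. Take $M,\tau_0$
from Lemma~\ref{lem:loc} for $\bar z=\bar x$, and write $U_s=u_0(x^s)$.

For $1\le j\le2^s$, \eqref{eq:slack} allows us to apply that lemma to
$x=x_{s,j}$ with $e=\varepsilon_s$. Call the resulting point $z_{s,j}$. We have
$u_0(x_{s,j})\le U_s+\varepsilon_s$ by \eqref{eq:tri}. The map
$u\mapsto u-\frac34\min\{u,\tau_0\}$ is nondecreasing and $1$-Lipschitz. Therefore
\eqref{eq:key} gives
\begin{equation}\label{eq:rec}
U_{s+1}\le U_s-\tfrac34\min\{U_s,\tau_0\}+2\varepsilon_s
+\delta_{s,j}\Bigl(\frac{\|z_{s,j}-x_{s,j}\|^2}{r_{s,j}^2}+65\bar\rho^2\Bigr),
\end{equation}
where $\|z_{s,j}-\bar x\|\le M\min\{U_s+\varepsilon_s,\tau_0\}$.
For $j=1$, the last two terms of \eqref{eq:rec} are $O(2^{-s})$. Hence
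$\sum_s\min\{U_s,\tau_0\}<\infty$, and $U_s\to0$. By \eqref{eq:tri} and
\eqref{eq:slack}, $u_0(\bar x)\le U_s+2\varepsilon_s\to0$. So $\bar x\in X^*$.

(ii) Fix $j\ge1$ and let $s\to\infty$. Both $z_{s,j}$ and $x_{s,j}$ tend to
$\bar x$, while $r_{s,j}\ge2^{-j}j^{-2}$. Also $2^s\varepsilon_s\to0$, and
eventually $U_s\le\tau_0$. Multiplying \eqref{eq:rec} by $2^{s+1}$ gives
\[
2^{s+1}U_{s+1}\le\tfrac12\,2^sU_s+130\frac{L_0\bar\rho^2}{\mu_0}2^{-j}+o(1).
\]
Thus $\limsup_s2^sU_s\le260(L_0\bar\rho^2/\mu_0)2^{-j}$. Since $j$ is arbitrary,
$2^sU_s\to0$. Now use \eqref{eq:count}.

(iii) We claim that $F=F^\infty$ on $\mathcal T$. Suppose instead that
$\gamma=F_i^\infty-F_i(z)>0$ for some $z\in\mathcal T$ and some $i$. For large
$s\equiv i\pmod m$, put
\[
x=x^s,\qquad \vartheta=\frac{2\mu_0}{\gamma(s+1)}\le1,\qquad z'=x+\vartheta(z-x).
\]
For such $s$ we have $F_i(z)-F_i(x)\le-\gamma/2$. By convexity,
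$F_i(z')-F_i(x)+\mu_0/(s+1)\le0$. By convexity and \eqref{eq:slack},
$F_l(z')-F_l(x)\le2\vartheta\varepsilon_s$ for all $l$. Moreover
$\|z'-x\|=O(r_{s,0})$. So \eqref{eq:val} shows that the output $w$ of level $0$
satisfies
\[
\Pi_{x,s}(w)\le2\vartheta\varepsilon_s+O(\delta_{s,0})=O\bigl(2^{-s}/(s+1)\bigr).
\]
Reading this inequality term by term, we obtain for large $s$
\[
F_l(w)-F_l(x)\le\varepsilon_s\quad(l\ne i),\qquad
F_i(w)-F_i(x)\le-\frac{\mu_0}{s+1}+O(s^{-4/3})\le-\frac{\mu_0}{2(s+1)} .
\]
Hence $w$ is accepted for all large $s\equiv i\pmod m$. These decreases of $F_i$
have an infinite sum, whereas all its increases sum to at most $\varepsilon$.
Thus $F_i^\infty=-\infty$, which contradicts $z\in\mathcal T$. This proves the claim.

It follows that $F(x_k)\to F^\infty=F(\bar x)$. Any $z$ with
$F(z)\preceq F(\bar x)$ lies in $\mathcal T$ and so has $F(z)=F(\bar x)$.
\end{proof}

The tolerance $\varepsilon>0$ can be arbitrarily small. The choice
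$\varepsilon=0$ gives up (iii) and makes every $F_i(x_k)$ nonincreasing.

\subsection{Rates under a growth condition}

Let $S(x)=\argmin\Phi_x$. We say that $F$ has \emph{growth of order $p\ge1$} if
there is $H>0$ such that, for all $x\in\mathcal L$, the set $S(x)$ is nonempty and
\begin{equation}\label{eq:growth}
\dist(w,S(x))^p\le H\bigl(\Phi_x(w)+u_0(x)\bigr)
\qquad\text{whenever }\Phi_x(w)+u_0(x)\le1 .
\end{equation}
For example, strongly convex objectives have growth of order $2$.

\begin{theorem}\label{thm:growth}
In the setting of Theorem~\ref{thm:main}, let $F$ have growth of order $p$. Then
\[
u_0(x_k)=
\begin{cases}
O(e^{-ck})\ \text{ for some }c>0,&p=1,\\
O\bigl(((\log k)^2/k)^{p/(p-1)}\bigr),&p>1 .
\end{cases}
\]
If every $F_i$ is polyhedral and bounded below, then $\{x_k\}$ is bounded and $F$
has growth of order $1$.
\end{theorem}

\begin{proof}
Put $D=8(\bar\rho+1)$, $E=D^2+65\bar\rho^2$ and $C_1=\max\{1,HEL_0/\mu_0\}$.
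Write $d_j=\dist(x_{s,j},S(x_{s,j}))$. Since $u_0(x_{s,1})\to0$, for large $s$ we
have $d_1\le Dr_{s,1}$ by \eqref{eq:growth}, and also $E\delta_{s,1}\le1$. Suppose
that $1\le J\le2^s$ satisfies
\begin{equation}\label{eq:J}
N_{s,J}^{\,p}\ge C_12^{(p-1)(s+J)} .
\end{equation}
The same inequality then holds at all levels $1\le j\le J$, and it implies
$HE\delta_{s,j}\le r_{s,j}^p$.

We show by induction that $d_j\le Dr_{s,j}$ for $j\le J$. Assume this for some
$j<J$. Let $x=x_{s,j}$, and let $w$ be the output of level $j$. Use \eqref{eq:val}
with the point of $S(x)$ nearest to $x$. Together with \eqref{eq:tri}, it gives
\[
u_0(w)\le\Phi_x(w)+u_0(x)\le E\delta_{s,j}.
\]
By \eqref{eq:growth}, $w$ is within $r_{s,j}$ of both $S(x)$ and $S(w)$. If $w$ is
accepted, then $d_{j+1}\le r_{s,j}$. If not, Lemma~\ref{lem:sweep} gives
$d_{j+1}\le(\bar\rho+1)r_{s,j}$. In both cases $d_{j+1}\le Dr_{s,j+1}$.

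Now \eqref{eq:key} at level $J$ gives $u_0(x^{s+1})\le E\delta_{s,J}=O(2^{-s-J})$.
For $p=1$, \eqref{eq:J} holds with $J=\lfloor2^s/C_1^2\rfloor$. For $p>1$, put
\[
p'=\frac p{p-1},\qquad W=\frac{2^s}{C_1(p's)^2},\qquad J=\lfloor p'\log_2W\rfloor-s .
\]
For large $s$ we have $1\le J\le p's\le2^s$, so $N_{s,J}\ge C_1W$ and \eqref{eq:J}
holds. Here $2^{-s-J}\le2W^{-p'}$. Both rates follow from \eqref{eq:count}.

Finally, let the $F_i$ be polyhedral and bounded below. Then $F^\infty$ is finite
and belongs to the closed polyhedron $F(\dom F)+\R^m_+$. So
$\mathcal T\ne\emptyset$, and $\{x_k\}$ is bounded by Lemma~\ref{lem:fejer}. The
polyhedral function $\Phi_x$ attains its finite infimum. The set
$S(x)=\{z:F(z)\preceq F(x)-u_0(x)\one\}$ is described by a linear system whose
matrix does not depend on $x$. A point $w\in\dom F$ violates this system by at most
$\Phi_x(w)+u_0(x)$. Lemma~\ref{lem:hoffman} gives \eqref{eq:growth} with $p=1$.
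\end{proof}

\section{Worst-Case Examples}\label{sec:ex}

\subsection{Optimality of the order $1/k$}

A gradient call returns all $\nabla\tilde f_i(y,\mu)$ for one pair $(y,\mu)$.
A \emph{span method} is one whose query and output points, when all $g_i=0$, lie in
$x_0$ plus the span of the gradients received so far. Both \eqref{eq:old} and
Algorithm~\ref{alg:main} are span methods with one call per subproblem. The next
result adapts the classical chain construction \cite[Section 2.1]{N04}.

\begin{proposition}\label{prop:lower}
Let $\kappa,\bar L,R>0$ and $k,m\ge1$. There is a problem in dimension $k+1$ that
satisfies Assumptions~\ref{ass:main} and~\ref{ass:R} with these constants, on
which any span method has $u_0\ge\sqrt{\kappa\bar L}\,R/(2k+2)$ after $k$ calls.
\end{proposition}

\begin{proof}
Let $n=k+1$, $x_0=0$, $a=R/\sqrt n$ and $\beta=\sqrt{\kappa\bar L}/2$. Define
$(Dz)_1=z_1$ and $(Dz)_i=z_i-z_{i-1}$ for $i>1$, so that $\|D\|\le2$. Take every
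$F_i$ equal to $f(z)=\beta\|Dz-ae_1\|$, with the $(\kappa,\bar L)$-smoothing
$(f^2+\kappa^2\mu^2)^{1/2}$. The function $f$ vanishes at $(a,\dots,a)$, which has
norm $R$. If $z$ is supported on the first $j$ coordinates, then the gradients at
$z$ are supported on the first $j+1$. So the output $z$ has $z_n=0$. The entries of
$Dz-ae_1$ then sum to $-a$, and $u_0(z)=f(z)\ge\beta a/\sqrt n=\beta R/n$.
\end{proof}

This problem depends on $k$, whereas Theorem~\ref{thm:main}(ii) concerns a fixed
problem.

\subsection{Limits of the prescribed schedule}

We consider \eqref{eq:old} with $\sigma=\mu_0=L_0=1$ and $\eta=2$, for $m=1$ and
$g_1=0$. Thus $\mu_k=1/(k+1)$. A trial with curvature $\ell$ computes
$w=y-\nabla\tilde f(y,\mu_{k+1})/\ell$ and tests \eqref{eq:test}.

\begin{theorem}\label{thm:old}
In each case below, $f:\R^2\to\R$ is convex and coercive, its smoothing is
$\kappa$-Lipschitz in $\mu$ and has $\bar L=1$, and $\{x_k\}$ is generated by
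\eqref{eq:old} with the parameters above.
\begin{enumerate}
\item[(i)] For every sufficiently large $K$ there is a problem with $\kappa\le91$
and a unique minimizer within distance $3$ of $x_0$, such that $L_k=1$ for
$k\le K$ and
\[
u_0(x_K)\ge\frac{\log(K+1)}{32K}.
\]
\item[(ii)] There is a problem for which $L_k=1$ for all $k$, and $\{x_k\}$ is
bounded and does not converge.
\end{enumerate}
\end{theorem}

\begin{proof}
The first coordinate will drift, and the second will hold the backtracking
estimate fixed.

\emph{A common construction.} Let $K\le\infty$; below, $k$ ranges over the integers
up to $K$. Suppose that we have the following data.
\begin{itemize}
\item Convex $1$-Lipschitz functions $\psi_\mu:\R\to\R$, $\mu\ge0$, with
$|\psi_\mu-\psi_{\mu'}|\le\kappa'|\mu-\mu'|$.
\item Numbers $G_k$ with $G_0=0$, and an interval $I$ containing all the sums
$V_k=-\sum_{i\le k}G_i$, such that $\psi_{\mu_k}$ has constant slope $G_k$ on
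$I+[-2,2]$ for $k\ge1$.
\item A positive nonincreasing sequence $\gamma_k$ with
$|G_k|\le\gamma_k\le\Lambda\mu_k$.
\end{itemize}
Put $c_k=(-1)^k\mu_k\gamma_k$ and $h=11\gamma_0$. Let $c(\mu)$ interpolate linearly
between the values $c(\mu_k)=c_k$ and $c(0)=0$, and let it be constant for
$\mu\ge1$. It is $4\Lambda$-Lipschitz, since $|c_k|\le\Lambda\mu_k^2$ and
$\mu_k-\mu_{k+1}\ge\mu_k^2/2$. Define $f(\zeta,\xi)=\psi_0(\zeta)+h|\xi|$ and
\[
\tilde f(x,\mu)=\min_{\zeta,\xi}\Bigl\{\psi_\mu(\zeta)+h|\xi-c(\mu)|
+\frac{\|(\zeta,\xi)-x\|^2}{2\mu}\Bigr\}.
\]
The Moreau envelope of a fixed convex $B$-Lipschitz function has a
$(1/\mu)$-Lipschitz gradient and is $(B^2/2)$-Lipschitz in $\mu$. So $\tilde f$ is
a $(\kappa,1)$-smoothing of $f$, and is $\kappa$-Lipschitz in $\mu$, with
\[
\kappa=\kappa'+4h\Lambda+(1+h^2)/2 .
\]
For $k\ge1$, on the box $\zeta\in I+[-1,1]$, $|\xi-c_k|\le h\mu_k$, we have
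\begin{equation}\label{eq:box}
\tilde f((\zeta,\xi),\mu_k)=G_k\zeta+\frac{(\xi-c_k)^2}{2\mu_k}+\text{const}.
\end{equation}

Start from $x_0=(0,c_0)$. We claim that
\begin{equation}\label{eq:orbit}
L_k=1,\qquad t_k=k+1,\qquad x_k=(\zeta_k,c_k),\qquad
\zeta_k=\frac1{k+1}\sum_{i=0}^kV_i .
\end{equation}
Assume this up to an index $k<K$, and write $\mu=\mu_{k+1}$ and $G=G_{k+1}$. For
either trial value $L=1/2$ or $L=1$, the trial momentum $t$ is at least
$\max\{1,t_k/\sqrt2\}$. The first coordinate of $y$ is therefore
$\zeta_k+(V_k-\zeta_k)/t\in I$. Since the $c_k$ alternate in sign, the second
coordinate of $y$ is at distance
\[
d=|c_{k+1}|+|c_k|+\frac kt\bigl(|c_k|+|c_{k-1}|\bigr)
\]
from $c_{k+1}$, where the last term is absent for $k=0$. Hence
$\mu|G|<d\le(3+5\sqrt2)\gamma_0\mu\le h\mu$.

The trial $L=1/2$ moves the first coordinate by $2\mu|G|\le1$ and reflects the
second about $c_{k+1}$. So both $y$ and $w$ lie in the box of \eqref{eq:box} for
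the index $k+1$. Test \eqref{eq:test} reads $2d^2/\mu\le(d^2+\mu^2G^2)/\mu$, and it
fails. The trial $L=1=\bar L$ passes. It has $t_{k+1}=k+2$ and gives the point
$\bigl(\zeta_k+(V_k-\zeta_k-G)/(k+2),\,c_{k+1}\bigr)$. This proves \eqref{eq:orbit}.

\emph{Proof of (i).} Let $K$ be so large that $X=\sqrt{2\log(K+1)}\ge22$. Put
$\omega=X/(4K)$, $\bar\mu=\min\{\mu,1/2\}$ and
\[
\psi_\mu(\zeta)=\omega\zeta+\max\{0,\ \bar\mu(1-\zeta/X),\ -\zeta-2\}.
\]
The middle term can be active only on $[-6,X]$, so we may take $\kappa'=2$. It is
active on all of $[-2,X]$, where the slope is $G_k=\omega-\mu_k/X$ for $k\ge1$.
The sequence
\[
V_k=\frac1X\sum_{i=2}^{k+1}\frac1i-\omega k
\]
is concave, with $V_0=0$, $V_k\le X/2$ and $V_K\ge X/4-1/X\ge X/8$. So
$I=[0,X/2]$ is admissible. Take $\gamma_k=\omega+\mu_k/X$. Then
$\gamma_k\le X\mu_k$ and $\gamma_0\le2/X$. With $\Lambda=X$ we get
$\kappa\le2+88+1=91$.

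The unique minimizer of $f$ is $(-2,0)$, and $\min f<0$. Concavity and
\eqref{eq:orbit} give $\zeta_K\ge V_K/2\ge X/16$. Therefore
$u_0(x_K)\ge\omega\zeta_K\ge X^2/(64K)$, as claimed.

\emph{Proof of (ii).} Take $K=\infty$, $\gamma_k=\mu_k$, and
$G_k=\mu_k\cos\log\mu_k$ for $k\ge1$. Comparison with an integral gives
$V_k=C_0-\sin\log(k+1)+o(1)$ for a constant $C_0$. Let $v=\sup_k|V_k|$,
$I=[-v,v]$, $Z=2(v+2)$ and
\[
\psi_\mu(\zeta)=\max\{|\zeta|-Z,\ \zeta\,\bar\mu\cos\log\bar\mu\},
\]
where the second term is $0$ for $\mu=0$. That term is active for $|\zeta|\le Z/2$
and inactive for $|\zeta|>2Z$. So the data are admissible, with $\kappa'=4Z$ and
$\Lambda=1$. By \eqref{eq:orbit} and a second comparison with an integral,
\[
\zeta_k=C_0-\tfrac12(\sin\log k-\cos\log k)+o(1).
\]
This sequence is bounded and has no limit.
\end{proof}

On the family in (i), Theorem~\ref{thm:rate} bounds the merit function of
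Algorithm~\ref{alg:main} by $C/k$, with $C$ independent of $K$. On the problem in
(ii), its iterates converge by Theorem~\ref{thm:main}.

\section{Conclusions}

The schedule $\mu_k=\mu_0/(k+1)$ lets the smoothing error carry the iterates away,
which can cost a logarithmic factor or prevent convergence. Backtracking on the
smoothing parameter removes both effects. The resulting method has the optimal
worst-case order $1/k$ among span methods. On every problem where its iterates do
not tend to infinity, it has the rate $o(1/k)$ and, for any $\varepsilon>0$,
converges to a Pareto optimal point. It also adapts to growth without knowing the
growth constants. Our analysis assumes exact subproblem solutions, and we have
neither optimized the constants nor tested the method numerically.

\begin{thebibliography}{99}\small
\bibitem{H25} Huang C. A smoothing accelerated proximal gradient method with nonmonotone backtracking strategy for convex nonsmooth composite multiobjective optimization. arXiv:2503.12915.
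\bibitem{TFY24} Tanabe H, Fukuda E H, Yamashita N. New merit functions for multiobjective optimization and their properties. Optimization, 2024, 73(13): 3821--3858.
\bibitem{TFY23} Tanabe H, Fukuda E H, Yamashita N. An accelerated proximal gradient method for multiobjective optimization. Computational Optimization and Applications, 2023, 86(2): 421--455.
\bibitem{JR} Jang U, Ryu E K. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.
\bibitem{BFN} Bo\c{t} R I, Fadili J, Nguyen D-K. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715.
\bibitem{Yin} Yin Y. Point convergence analysis of the accelerated gradient method for multiobjective optimization: continuous and discrete. arXiv:2510.26382.
\bibitem{H26} Huang C. The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization. arXiv:2611.06125.
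\bibitem{N05} Nesterov Y. Smooth minimization of non-smooth functions. Mathematical Programming, 2005, 103(1): 127--152.
\bibitem{BT12} Beck A, Teboulle M. Smoothing and first order methods: a unified framework. SIAM Journal on Optimization, 2012, 22(2): 557--580.
\bibitem{TD} Tran-Dinh Q. Adaptive smoothing algorithms for nonsmooth composite convex minimization. arXiv:1509.00106.
\bibitem{BB} Bo\c{t} R I, B\"ohm A. Variable smoothing for convex optimization problems using stochastic gradients. arXiv:1905.06553.
\bibitem{WB} Wu F, Bian W. Smoothing accelerated proximal gradient method with fast convergence rate for nonsmooth convex optimization beyond differentiability. Journal of Optimization Theory and Applications, 2023, 197(2): 539--572.
\bibitem{H23} Huang C. Smoothing accelerated proximal gradient method with fast convergence rate for nonsmooth multi-objective optimization. arXiv:2312.01609.
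\bibitem{Xu} Xu Y, Yan Y, Lin Q, Yang T. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. arXiv:1607.03815.
\bibitem{RG} Renegar J, Grimmer B. A simple nearly-optimal restart scheme for speeding-up first order methods. arXiv:1803.00151.
\bibitem{ACN} Adcock B, Colbrook M J, Neyra-Nesterenko M. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.
\bibitem{WG} Wu Y, Grimmer B. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502.
\bibitem{SGB} Scheinberg K, Goldfarb D, Bai X. Fast first-order methods for composite convex optimization with backtracking. Foundations of Computational Mathematics, 2014, 14(3): 389--417.
\bibitem{CC} Calatroni L, Chambolle A. Backtracking strategies for accelerated descent methods with smooth composite objectives. SIAM Journal on Optimization, 2019, 29(3): 1772--1798.
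\bibitem{Mi} Miettinen K. Nonlinear Multiobjective Optimization. Kluwer, 1999.
\bibitem{SS} Solodov M V, Svaiter B F. A hybrid projection-proximal point algorithm. Journal of Convex Analysis, 1999, 6(1): 59--70.
\bibitem{LOZ} Lan G, Ouyang Y, Zhang Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
\bibitem{DHS} Duchi J, Hazan E, Singer Y. Adaptive subgradient methods for online learning and stochastic optimization. Journal of Machine Learning Research, 2011, 12: 2121--2159.
\bibitem{Di} Dickson L E. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. American Journal of Mathematics, 1913, 35(4): 413--422.
\bibitem{Ho} Hoffman A J. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 1952, 49(4): 263--265.
\bibitem{Ro} Rockafellar R T. Convex Analysis. Princeton University Press, 1970.
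\bibitem{N04} Nesterov Y. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\end{thebibliography}
\end{document}
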